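\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Spt}{\operatorname{Spt}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\def\phi{{\varphi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{Stratified Monge-Kantorovich problems in general position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal plans between measures carried by hypersurfaces need not be unique. We ask whether uniqueness can always be recovered by putting the marginals in general position. For $d\geq3$, probability measures $\mu,\nu$ on $\R^d$ with finite second moments, and a rotation $R$, consider
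\[
\inf\left\{\int|x-Ry|^2\,d\lambda\ :\ \lambda\in\Pi(\mu,\nu)\right\}.
\]
Let $\mu$ be a multi-layer measure, that is, absolutely continuous with respect to the surface measure of countably many hyperplanes. We prove a dichotomy. If the normals of the layers span a space of dimension at most two, then for every $\nu$ the solution is unique for almost every $R$. For any three linearly independent directions, on the other hand, there is a source with finitely many layers normal to these directions, and a target with finitely many layers, for which uniqueness fails for \emph{every} $R$.

The construction also gives two smooth embedded spheres, non-convex and with flat parts, carrying smooth positive densities, for which the optimal plan is non-unique in every relative position. This persists under uniformly small changes of the densities. Hence, for $d\ge3$, the convexity assumption in the uniqueness theorem of Gangbo and McCann for shape recognition cannot be replaced by general position.
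\end{abstract}

\section{Introduction}

Given probability measures $\mu$ and $\nu$ on $\R^d$ with finite second moments, the quadratic Monge-Kantorovich problem asks for a minimizer of
\[
C(\lambda):=\int_{\R^d\times\R^d}|x-y|^2\,d\lambda(x,y)
\]
in the set $\Pi(\mu,\nu)$ of their couplings. By the theorems of Brenier \cite{B} and McCann \cite{M}, the minimizer is unique and is induced by a map when $\mu$ vanishes on sets of Hausdorff dimension $d-1$. Both conclusions can fail for measures on hypersurfaces.

Such measures arise when shapes are compared by matching their boundaries. In this setting Gangbo and McCann \cite{GM} proved uniqueness when $\mu$ is absolutely continuous on the boundary of a strictly convex domain, although the plan may split mass. Further criteria were found in \cite{AKM,MR,MoR}. Ahmadpoor and Moameni \cite[Theorem 3.2]{AM} treated a source in one hyperplane, with normal $\mathrm n$, and a target in finitely many hyperplanes, with normals $\mathrm n_k$. Under absolute continuity assumptions, they obtained uniqueness whenever
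\begin{equation}\label{PERP}
\ip{\mathrm n}{\mathrm n_k}\neq0\quad\text{for all }k.
\end{equation}

Unlike convexity, condition \eqref{PERP} restricts only the relative position of the marginals. Almost every rotation of the target achieves it, and both examples of non-uniqueness in \cite{AM} disappear after an arbitrarily small rotation. This suggests that non-uniqueness between surfaces is always an accident of position. Known genericity results point the same way. Uniqueness holds for a generic smooth cost when the marginals are fixed \cite[Theorem 1.8]{MR}, and for almost every location of the atoms of finitely supported marginals \cite{KMZ}. These results change the cost or the shapes, however. We keep both fixed and consider
\begin{equation}\label{ROT}
\inf\left\{\int|x-Ry|^2\,d\lambda\ :\ \lambda\in\Pi(\mu,\nu)\right\},\qquad R\in SO(d),\quad d\geq 3.
\end{equation}
Translations and dilations of a marginal do not affect uniqueness, so \eqref{ROT} accounts for all relative positions.

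Our first result is positive. Suppose that $\mu$ is absolutely continuous on countably many hyperplanes whose normals lie in one two-dimensional subspace. Then, for an arbitrary target $\nu$, problem \eqref{ROT} has a unique solution for almost every $R$. Theorem \ref{THPOS} proves this more generally for sources that are absolutely continuous along a subspace of codimension two, such as surface measures on cylinders over non-convex curves.

Our second and main result is that this breaks down completely with a third normal direction. For any three linearly independent vectors, Theorem \ref{THNEG} gives a source with finitely many layers normal to them, and a target with finitely many layers, such that \eqref{ROT} has several solutions for every $R$. The rotation group may be replaced by any compact set of invertible matrices. The two theorems determine exactly which sets of source normals guarantee uniqueness in general position (Corollary \ref{DICH}). In Theorem \ref{THSPH} we complete the layers to two smooth spheres with smooth positive densities, and obtain the same failure in the setting of \cite{GM}.

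A non-negligible family of closed alternating chains is a known obstruction to uniqueness \cite{MR}. The difficulty is to keep such a family closed, and of zero cost, while the layers stay fixed and $R$ ranges over an open set. This requires identities between rational functions of $R$, and optimality requires their coefficients to be positive. We find such an identity using the three axes and the four diagonals of a cube. A comparison argument of Monge-Amp\`ere type then shows that the optimal plans use the whole chain.

The paper is arranged as follows. Section \ref{SPRE} collects the facts on duality and convex functions that we need. The uniqueness theorem is proved in Section \ref{SPOS}. Section \ref{SCYC} constructs the cycles of layers, and Section \ref{SNEG} derives non-uniqueness from them. Shape recognition is treated in Section \ref{SAPP}. Two technical lemmas are proved in Section \ref{SAPX}.

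\section{Preliminaries}\label{SPRE}

Let $\mu$ and $\nu$ be finite measures on $\R^d$ with the same mass and with finite second moments. For $A\in GL(d)$, minimizing $\int|x-Ay|^2d\lambda$ over $\Pi(\mu,\nu)$ is equivalent to the problem
\begin{equation}\tag{MKP$_A$}\label{MKP}
H(A):=\sup\left\{\int\ip{x}{Ay}\,d\lambda\ :\ \lambda\in\Pi(\mu,\nu)\right\}.
\end{equation}
The function $H$ is Lipschitz. The following facts can be found in \cite[Chapter 2]{V1} and \cite[Theorem 5.10]{V2}.

\begin{lemma}\label{DUAL}
Problem \eqref{MKP} has a solution. There are lower semicontinuous convex potentials $\phi\in L^1(\mu)$ and $\psi\in L^1(\nu)$ such that $\phi(x)+\psi(y)\geq\ip x{Ay}$ on $\R^d\times\R^d$ and $\int\phi\,d\mu+\int\psi\,d\nu=H(A)$. A plan is optimal if and only if its support lies in
\[
\mathcal S:=\{(x,y)\ :\ \phi(x)+\psi(y)=\ip x{Ay}\},
\]
and also if and only if its support is cyclically monotone for the pairing $\ip x{Ay}$.
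\end{lemma}

We write $\mathcal L^k$ and $\mathcal H^k$ for the Lebesgue and Hausdorff measures, and $|U|$ for the Lebesgue measure of a set. The first statement below follows from \cite{AAC}. The other two are due to Aleksandrov; see \cite[Chapter 1]{G}.

\begin{lemma}\label{CONV}
Let $f$ and $g$ be finite convex functions on an open convex subset of $\R^k$.
\begin{enumerate}
\item If $k\geq3$, the set $\{y:\dim\partial f(y)\geq3\}$ is $\sigma$-compact and $\mathcal H^{k-2}$-null.
\item The vectors that are subgradients of $f$ at two distinct points form a Lebesgue null set.
\item If $U$ is a relatively compact open set, $f\geq g$ in $U$ and $f=g$ on $\partial U$, then $\partial f(U)\subseteq\partial g(U)$.
\end{enumerate}
\end{lemma}

\begin{definition}
Let $\mathcal N\subseteq\R^d\setminus\{0\}$. A measure is \emph{$\mathcal N$-layered} if it is absolutely continuous with respect to $\mathcal H^{d-1}$ and is concentrated on countably many hyperplanes, each normal to a vector of $\mathcal N$.
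\end{definition}

\section{Multi-layer sources with coplanar normals}\label{SPOS}

In this section we prove uniqueness in general position under a hypothesis on the source alone. Write $x=(x',x'')\in\R^{d-2}\times\R^2$ and $V=\R^{d-2}\times\{0\}$. As in \cite{GM,AM}, we differentiate the potential along the directions in which $\mu$ is absolutely continuous. This determines $y'$ as a function of $x$. The remaining two coordinates are handled by Lemma \ref{PLANE}.

\begin{theorem}\label{THPOS}
Let $d\geq3$, and let $\mu,\nu$ be probability measures on $\R^d$ with finite second moments. Assume that $\mu\ll\mathcal L^{d-2}\otimes\mu''$ for some $\sigma$-finite Borel measure $\mu''$ on $\R^2$. Then \eqref{ROT} has a unique solution for Haar-almost every $R\in SO(d)$.
\end{theorem}

\begin{proof}
\emph{Step 1: choice of the rotation.} For a Lipschitz convex function $f$ on $\R^d$, put $L_f(y)=\spn(\partial f(y)-\partial f(y))$. Then $L_{f+g}=L_f+L_g$. Choose $1$-Lipschitz convex functions $f_j$ with $f_j(0)=0$ along which $\int\dim L_f\,d\nu$ tends to its supremum. Set $f_0=\sum_{j\ge1}2^{-j}f_j$ and $L=L_{f_0}$. The supremum is attained at $f_0$. Comparing $f_0$ with $f_0+f$, we get, for each Lipschitz convex $f$,
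\begin{equation}\label{MAXL}
L_f(y)\subseteq L(y)\quad\text{for $\nu$-a.e. }y.
\end{equation}
Let $\Sigma=\{y:\dim L(y)\geq3\}$. Let $J$ be the rotation of $\R^2$ by $\pi/2$, and put $\hat Jx=(0,Jx'')$. We claim that almost every $R$ has the following properties.
\begin{itemize}
\item[(a)] For $\nu$-a.e. $y\notin\Sigma$, we have $RL(y)\cap V=\{0\}$.
\item[(b)] For $\nu$-a.e. $y$, no $\tilde y\in\Sigma\setminus\{y\}$ satisfies $R(\tilde y-y)\in V^\perp$.
\item[(c)] The function $k(t)=H((I+t\hat J)R)$ is differentiable at $t=0$.
\end{itemize}
In (a) and (b) the exceptional pairs $(R,y)$ form Borel sets, so by Fubini's theorem we may fix $y$. Then (a) holds because $\dim L(y)+\dim V\leq d$. For (b), the radial projection of $\Sigma\setminus\{y\}$ from $y$ is $\mathcal H^{d-2}$-null by Lemma \ref{CONV}. A random great circle meets a cap of radius $\rho$ with probability $O(\rho^{d-2})$, so it almost surely misses this projection. Finally, $k(t)=H(e^{t\hat J}R)+O(t^2)$, and (c) follows from Rademacher's theorem on $SO(d)$.

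Fix such an $R$. After replacing $\nu$ by $R\#\nu$, we may assume $R=I$. If $(x,y),(\tilde x,y)\in\mathcal S$, then for large $j$ both $x$ and $\tilde x$ are subgradients at $y$ of the Lipschitz convex function $\sup_{|z|\leq j}(\ip z\cdot-\phi(z))$. By \eqref{MAXL}, (a) and (b), there is therefore a Borel set $M$ of full $\nu$-measure such that
\begin{equation}\label{INJ}
\begin{aligned}
&(x,y)\mapsto(x'',y)\ \text{ is injective on }\mathcal S\cap\big(\R^d\times(M\setminus\Sigma)\big),\\
&y\mapsto y'\ \text{ is injective on }M\cap\Sigma.
\end{aligned}
\end{equation}

\emph{Step 2: the law of $(x'',y)$ is the same for all optimal plans.} A convex function on $\R^{d-2}$ is differentiable at almost every point of its domain. By the hypothesis on $\mu$, the partial gradient $p(x)=\nabla_{x'}\phi(x)$ exists $\mu$-a.e. Every optimal plan thus satisfies $y'=p(x)$ almost everywhere.

Put $\tau=p\#\mu$. Disintegrate $\mu=\int\mu_z\,d\tau(z)$ along $p$ and $\nu=\int\nu_z\,d\tau(z)$ along $y\mapsto y'$. Two optimal plans $\lambda^1,\lambda^2$ then disintegrate into couplings $\lambda^1_z,\lambda^2_z\in\Pi(\mu_z,\nu_z)$. We use a bar for images under the projections onto $x''$ and $y''$, and we set
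\[
k_z(t)=\max\left\{\int\ip{x''}{y''+tJy''}\,d\pi\ :\ \pi\in\Pi(\bar\mu_z,\bar\nu_z)\right\},\qquad c=\int\ip{x'}{p(x)}\,d\mu .
\]
A maximizer for $k_z(t)$ lifts to a coupling of $\mu_z$ and $\nu_z$. Integrate the dual inequality for $A=I+t\hat J$ against this lift, and then integrate in $z$. This gives $k(t)\geq c+\int k_z(t)\,d\tau$. We also have $k(0)=c+\iint\ip{x''}{y''}\,d\bar\lambda^i_z\,d\tau$ for $i=1,2$.

Let $g\in C_c^\infty(\R^4)$ satisfy $\|D^2_{xy}g\|\leq1$. Lemma \ref{PLANE}, applied for each $z$, yields
\[
\int\left|\int g\,d(\bar\lambda^1_z-\bar\lambda^2_z)\right|d\tau(z)\leq\frac{12}{t}\big(k(t)+k(-t)-2k(0)\big),\qquad 0<t\le1 .
\]
By (c), the right-hand side tends to zero with $t$. Using countably many test functions, we get $\bar\lambda^1_z=\bar\lambda^2_z$ for $\tau$-a.e. $z$. Hence $(x'',y)$ has the same law under $\lambda^1$ and $\lambda^2$.

\emph{Step 3: conclusion.} An injective Borel map does not identify distinct measures. By Step 2 and the first line of \eqref{INJ}, the two plans agree on $\R^d\times(M\setminus\Sigma)$. Their restrictions to $\R^d\times(M\cap\Sigma)$ therefore have the same first marginal. By the second line of \eqref{INJ}, the relation $y'=p(x)$ determines $y$ from $x$ there. So these restrictions agree as well.
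\end{proof}

\begin{remark}\label{REMPOS}
If $\dim\spn\mathcal N\leq2$, then in suitable orthonormal coordinates each hyperplane with normal in $\mathcal N$ is the product of $\R^{d-2}$ and a line. Theorem \ref{THPOS} thus applies to every $\mathcal N$-layered source.
\end{remark}

\section{Persistent cycles of layers}\label{SCYC}

Gangbo and McCann \cite{GM} observed that two destinations of a typical point of a hypersurface differ by a normal vector. Using this alternately on the source and on the target produces the chains studied by McCann and Rifford \cite{MR}. In this section we construct layers for which all these chains close up, for every matrix near the identity.

\begin{definition}\label{DEFCYC}
A \emph{cycle} is a family $(x_i,y_i)_{i\in\mathbb Z/N}$ in $\R^d\times\R^d$, with $N\geq3$, whose steps $n_i=y_i-y_{i-1}$ and $m_i=x_{i+1}-x_i$ satisfy
\begin{equation}\label{ACUTE}
\ip{m_i}{n_i}>0,\qquad\ip{m_i}{n_{i+1}}>0 .
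\end{equation}
Its \emph{layers} are the hyperplanes $X_i=x_i+n_i^\perp$ and $Y_i=y_i+m_i^\perp$. We write $i\sim j$ if $j\in\{i-1,i\}$; the first index always refers to $X$ and the second to $Y$. We denote by $\Gamma_X$ and $\Gamma_Y$ the closed polygons with vertices $(x_i)$ and $(y_i)$.
\begin{enumerate}
\item The cycle is \emph{strict} if there are numbers $a_i,b_j$ such that $a_i+b_j\geq\ip{x_i}{y_j}$, with equality exactly when $i\sim j$.
\item An \emph{$A$-orbit} is a sequence $\tilde x_i\in X_i$, $\tilde y_i\in Y_i$, $i\in\mathbb Z$, such that
\[
A^T(\tilde x_{i+1}-\tilde x_i)\in\R m_i,\qquad A(\tilde y_i-\tilde y_{i-1})\in\R n_i .
\]
\item The cycle is \emph{persistent} if, for all $A$ in a neighbourhood of $I$, every $A$-orbit is $N$-periodic and satisfies
\begin{equation}\label{ACTION}
\sum_{i=1}^N\ip{\tilde x_{i+1}-\tilde x_i}{A\tilde y_i}=0 .
\end{equation}
\end{enumerate}
\end{definition}

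For $A$ near $I$, condition \eqref{ACUTE} shows that an orbit is determined by $(\tilde x_1,\tilde y_1)$, and that $\tilde x_1\mapsto\tilde x_i$ and $\tilde y_1\mapsto\tilde y_i$ are affine bijections between layers.

\begin{theorem}\label{THCYC}
For every $d\geq3$ there is a strict persistent cycle in which each $n_i$ is parallel to one of $e_1,e_2,e_3$. It can be chosen so that $N$ is even and the polygons $\Gamma_X$ and $\Gamma_Y$ are simple.
\end{theorem}

\begin{proof}
Throughout the proof, $A$ is close to $I$ and $B=A^{-1}$. We regard $\R^3$ as a subspace of $\R^d$.

\emph{Step 1: transport along a tree.} We call the six vectors $\pm e_1,\pm e_2,\pm e_3$ \emph{axes} and the eight vectors $(\pm1,\pm1,\pm1)$ \emph{diagonals}. Let $G$ be the connected graph in which an axis $n$ is joined to a diagonal $m$ when $\ip nm=1$. Attach to its vertices the $(d-1)$-dimensional spaces
\[
E_n=n^\perp,\qquad F_n=\R^d/\R Bn,\qquad E_m=\R^d/\R B^Tm,\qquad F_m=m^\perp .
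\]
Along an edge we have $\ip m{Bn}\neq0$, so the quotient maps $E_n\to E_m$ and $F_m\to F_n$ are isomorphisms. The form $\ip\xi{A\eta}$ is a non-degenerate pairing of $E_u$ with $F_u$ at every vertex $u$, and these isomorphisms preserve it. None of this changes when all vertices are multiplied by $-1$.

Let $\mathbb T$ be the universal covering tree of $G$, and let $u_v$ be the vector lying under $v\in\mathbb T$. A \emph{parallel section} is a choice of an element of $E_{u_v}$ for each $v$, compatible with the edge isomorphisms. Let $E$ be the space of these sections, and define $F$ in the same way. Since $\mathbb T$ is a tree, evaluation at any $v$ identifies $E$ with $E_{u_v}$ and $F$ with $F_{u_v}$. The resulting pairing $[\xi,\eta]$ of $E$ with $F$ does not depend on $v$.

Let $\mathcal G$ be the group of automorphisms $g$ of $\mathbb T$ for which there is a sign $\chi(g)$ with $u_{gv}=\chi(g)u_v$ for all $v$. Whenever $u_{v'}=\pm u_v$, exactly one element of $\mathcal G$ maps $v$ to $v'$. The formula
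\[
(\rho(g)\eta)(v)=\chi(g)\,\eta(g^{-1}v)
\]
defines a representation $\rho$ of $\mathcal G$ on $F$. The same formula defines a representation $\rho'$ on $E$, and $\rho'(g)$ is the transpose of $\rho(g^{-1})$. We extend $\chi,\rho,\rho'$ linearly to the group algebra.

\emph{Step 2: a relation with positive coefficients.} Put
\[
m^0=(1,1,1),\quad m^1=(-1,1,1),\quad m^2=(1,-1,1),\quad m^3=(-1,-1,1).
\]
Fix a vertex $o$ over $m^0$, and identify $F$ with $(m^0)^\perp$. For $l\in\{1,2\}$ and $k\in\{1,2,3\}$, let $\sigma$ be the $l$-th coordinate of $m^k$. Lift the path
\[
m^0,\quad e_3,\quad m^k,\quad \sigma e_l,\quad \sigma m^0
\]
starting from $o$, and let $g_{lk}\in\mathcal G$ map its endpoint to $o$. Then $\chi(g_{lk})=\sigma$. Transport along this path is the projection onto $(m^k)^\perp$ along $Be_3$, followed by the projection onto $(m^0)^\perp$ along $Be_l$. Therefore
\[
\rho(g_{lk})=\sigma\,(I+w_l\otimes\kappa_k),\qquad
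w_l=\frac{\ip{m^0}{Be_3}}{\ip{m^0}{Be_l}}Be_l-Be_3,\qquad
\kappa_k(\eta)=\frac{\ip{m^k}{\eta}}{\ip{m^k}{Be_3}},
\]
where $w\otimes\kappa$ is the map $\eta\mapsto\kappa(\eta)w$. It follows that
\begin{gather*}
\rho(g_{11}+g_{12})=w_1\otimes(\kappa_2-\kappa_1),\qquad
\rho(g_{21}+g_{22})=-w_2\otimes(\kappa_2-\kappa_1),\\
\rho(1+g_{l3})=-w_l\otimes\kappa_3 .
\end{gather*}
Consider the element
\begin{equation}\label{OMEGA}
\omega=(1+g_{13})(1+g_{23})(g_{11}+g_{12})+(1+g_{13})(1+g_{13})(g_{21}+g_{22}).
\end{equation}
The images of its two terms under $\rho$ are $\kappa_3(w_1)\kappa_3(w_2)\,w_1\otimes(\kappa_2-\kappa_1)$ and its negative. Hence $\rho(\omega)=0$ for every $A$. Also $\chi(\omega)=0$, since $\chi(1+g_{13})=0$.

Let $\check\omega$ be obtained from $\omega$ by inverting each group element, so that $\rho'(\check\omega)=0$. Write $\omega\check\omega=\sum_g\gamma_g\,g$. The coefficients $\gamma_g$ are non-negative and independent of $A$, and $\gamma_1>0$. All three of $\chi,\rho,\rho'$ vanish on this element.

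Choose a finite subtree $T_0$ containing $go$ whenever $\gamma_g>0$, and set
\[
T=\bigcup_{\gamma_g>0}gT_0,\qquad c_v=\sum_g\gamma_g\,\mathbf 1_{gT_0}(v).
\]
Each $gT_0$ meets $T_0$ at $go$. So $T$ is a finite tree, and $c_v>0$ on $T$. Let $\pi$ be one of $\chi,\rho,\rho'$, and let $(z_v)$ be vectors with $z_{gv}=\pi(g)z_v$. Then
\begin{equation}\label{KILL}
\sum_{v\in T}c_vz_v=\sum_{v\in T_0}\pi(\omega\check\omega)z_v=0 .
\end{equation}
In particular, $\sum c_vu_v=0$.

\emph{Step 3: the cycle.} Apply Lemma \ref{POLY} to $T$ and $c$. It gives a closed walk $(v_j)$ in $T$ and lengths $\ell_j>0$ satisfying \eqref{SIG}, such that the vectors $\ell_ju_{v_j}$ form a simple closed polygon $\Gamma$. This polygon has $2P$ sides, with $P$ even, and they follow axes and diagonals alternately.

Fix a large integer $q$. Start with $x=y$ at a vertex of $\Gamma$. Replace each side $\ell u$ by $q$ repetitions of the following pattern, where $h=\ell/q$.
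\begin{itemize}
\item If $u$ is an axis, move $y$ by $hu/2$, then $x$ by $hu$, then $y$ by $hu/2$.
\item If $u=(\sigma_1,\sigma_2,\sigma_3)$ is a diagonal, move $x$ six times by $hu/6$. Between these moves, move $y$ successively by
\[
\tfrac h2\sigma_1e_1,\quad \tfrac h2\sigma_2e_2,\quad h\sigma_3e_3,\quad \tfrac h2\sigma_2e_2,\quad \tfrac h2\sigma_1e_1 .
\]
\end{itemize}
Each pattern is a palindrome and moves both $x$ and $y$ by $hu$. Consecutive moves of the same variable have the same direction, and we merge them. The result is a cycle, since \eqref{ACUTE} holds within each side and at each corner. It has $N=(6q+1)P$, which is even, and all steps of $y$ are parallel to axes.

We have $\Gamma_X=\Gamma$. The polygon $\Gamma_Y$ follows $\Gamma$ within distance $O(1/q)$. Along two consecutive sides, one of which has diagonal direction $m$, the quantity $\ip my$ increases strictly. Hence $\Gamma_Y$ is simple for large $q$.

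\emph{Step 4: persistence.} Write an $A$-orbit as $\tilde x_i=x_i+\xi_i$ and $\tilde y_i=y_i+\eta_i$, with $\xi_i\in n_i^\perp$ and $\eta_i\in m_i^\perp$. The orbit equations become
\begin{equation}\label{DEV}
\xi_{i+1}\equiv\xi_i-m_i\pmod{\R B^Tm_i},\qquad
\eta_i\equiv\eta_{i-1}-n_i\pmod{\R Bn_i}.
\end{equation}
Along a side belonging to $v\in T$, regard $\xi$ and $\eta$ as elements of $E_{u_v}$ and $F_{u_v}$, and hence of $E$ and $F$. At a corner the two descriptions agree, by the definition of the edge isomorphisms.

By \eqref{DEV}, a move of $x$ translates $\xi\in E$, and a move of $y$ translates $\eta\in F$. Explicitly, suppose that $u_v=m$ is a diagonal. A move of $x$ subtracts its own class in $E_m$ from $\xi$. A move of $y$ parallel to $e_l$ subtracts from $\eta$ its projection onto $m^\perp$ along $Be_l$. If $u_v=n$ is an axis, a move of $y$ subtracts its class in $F_n$ from $\eta$, and a move of $x$ subtracts from $\xi$ its projection onto $n^\perp$ along $B^Tn$.

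Thus $W=(x,y,\xi,\eta)$ describes a polygonal path in $\R^d\times\R^d\times E\times F$. Its increment along a side $\ell u_v$ has the form $\ell W_v$, with $W_v=(u_v,u_v,\xi^v,\eta^v)$. The values of the sections $\xi^v,\eta^v$ at $v$ depend only on $u_v$ and $A$, and they change sign with $u_v$. This means that $\xi^{gv}=\rho'(g)\xi^v$ and $\eta^{gv}=\rho(g)\eta^v$. By \eqref{KILL} we have $\sum c_vW_v=0$, so the first identity in \eqref{SIG} shows that $W$ is closed. The walk returns to its initial vertex of $\mathbb T$, and therefore the orbit is $N$-periodic.

Next, the orbit equations give $\ip{\tilde x_{i+1}-\tilde x_i}{A\eta_i}=0$ and $\ip{\xi_i}{A(\tilde y_i-\tilde y_{i-1})}=0$. Summing by parts, we obtain
\begin{align*}
\sum_i\ip{\tilde x_{i+1}-\tilde x_i}{A\tilde y_i}
&=\sum_i\ip{m_i}{Ay_i}-\sum_i\ip{\xi_i}{An_i}\\
&=\sum_i\ip{m_i}{Ay_i}+\sum_i\ip{\xi_i}{A(\eta_i-\eta_{i-1})}
=\oint\ip{dx}{Ay}+\oint[\xi,d\eta].
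\end{align*}
Since $W$ is closed, both integrals are linear functions of $\oint W\wedge dW$. The increments $\Delta_j$ of $W$ along one side form a palindrome, so $\sum_{i<j}\Delta_i\wedge\Delta_j=0$. We may therefore replace each side by its chord without changing $\oint W\wedge dW$. This gives
\[
\oint W\wedge dW=\sum_{i<j}\ell_i\ell_j\,W_{v_i}\wedge W_{v_j},
\]
which vanishes by the second identity in \eqref{SIG}. This proves \eqref{ACTION}.

\emph{Step 5: strictness.} The cycle is itself an $I$-orbit. By \eqref{ACTION}, we can define periodic sequences by $a_1=|x_1|^2/2$, $a_{i+1}-a_i=\ip{m_i}{y_i}$ and $b_j=\ip{x_j}{y_j}-a_j$. For $i,j\in\mathbb Z$ we then have
\[
s_{ij}:=a_i+b_j-\ip{x_i}{y_j}=
\begin{cases}
\sum_{j<l\leq k<i}\ip{m_k}{n_l},& i>j,\\[2pt]
\sum_{i\leq k<l\leq j}\ip{m_k}{n_l},& i\leq j .
\end{cases}
\]
In particular, $s_{ij}=0$ if $i\sim j$. Suppose that $i\not\sim j$ and that all steps between $x_i$ and $y_j$ belong to two consecutive sides. Then every term of the sum is non-negative, and at least one is positive by \eqref{ACUTE}. Since $\Gamma$ is simple, this covers all pairs with $|x_i-y_j|\leq\delta$, for some $\delta>0$ independent of the large integer $q$.

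Finally, $a_{i+1}-a_i=\frac12|x_{i+1}|^2-\frac12|x_i|^2+O(q^{-2})$. Hence $s_{ij}=\frac12|x_i-y_j|^2+O(1/q)$ uniformly, and this is positive for all remaining pairs when $q$ is large.
\end{proof}

\section{Multi-layer sources with three independent normals}\label{SNEG}

We now place mass on the cycle of Theorem \ref{THCYC}. Only small pieces of the layers can be used, and for $A\neq I$ the orbits do not carry these pieces exactly onto one another. We shall show that this mismatch has no effect near their centres.

For $A$ near $I$, choose affine parametrizations $x_1^A$ of $X_1$ and $y_1^A$ of $Y_1$ by $\R^{d-1}$, centred at $x_1$ and $y_1$ and continuous in $A$. By \eqref{ACUTE}, we can arrange that the bilinear part of $\ip{x_1^A(\xi)}{Ay_1^A(\eta)}$ is $\ip\xi\eta$. Following the orbits gives parametrizations $x_i^A$ and $y_i^A$ of all layers. There are affine functions $\alpha_i,\beta_j$, continuous in $A$, such that
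\begin{equation}\label{NORMAL}
\ip{x_i^A(\xi)}{Ay_j^A(\eta)}=\ip\xi\eta+\alpha_i(\xi)+\beta_j(\eta)\qquad\text{whenever }i\sim j .
\end{equation}
Indeed, start with $i=j=1$ and put
\begin{equation}\label{ALPHA}
\alpha_{i+1}-\alpha_i=\ip{x_{i+1}^A-x_i^A}{Ay_i^A},\qquad
\beta_i-\beta_{i-1}=\ip{x_i^A}{A(y_i^A-y_{i-1}^A)} .
\end{equation}
By the orbit equations, the first expression does not depend on $\eta$ and the second does not depend on $\xi$. By \eqref{ACTION}, each sums to zero around the cycle.

Let $\B_r$ be the open ball of radius $r$ in $\R^{d-1}$. Define
\[
D_i=x_i^I(\overline\B_r),\quad D_j'=y_j^I(\overline\B_r),\quad
\mu_*=\sum_ix_i^I\#\big(\mathcal L^{d-1}|_{\B_r}\big),\quad
\nu_*=\sum_jy_j^I\#\big(\mathcal L^{d-1}|_{\B_r}\big),
\]
and put $D=\bigcup D_i$ and $D'=\bigcup D_j'$. We fix $r$ so small that the following hold.
\begin{itemize}
\item[(R1)] The discs $D_i$ are disjoint, and so are the $D_j'$. The steps of the $I$-orbits through them are positive multiples of $m_i$ and $n_i$.
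\item[(R2)] For $A=I$, all optimal plans between $\mu_*$ and $\nu_*$ are concentrated on the pairs $(x_i^I(\xi),y_j^I(\xi))$ with $i\sim j$.
\item[(R3)] If $i\not\sim j$ and $|\xi|\leq r$, then $D'_j$ misses the segment $[y^I_{i-1}(\xi),y^I_i(\xi)]$, and $D_i$ misses the segment $[x^I_j(\xi),x^I_{j+1}(\xi)]$.
\end{itemize}
For (R2), use the potentials $\frac12|\xi|^2+\alpha_i(\xi)$ on $D_i$ and $\frac12|\eta|^2+\beta_j(\eta)$ on $D_j'$. Their sum exceeds $\ip xy$ by $\frac12|\xi-\eta|^2$ if $i\sim j$. Otherwise it exceeds it by a positive amount, by strictness. The plan matching $x_i^I(\xi)$ with $y_i^I(\xi)$ shows that these potentials are optimal. For (R3), suppose that $y_j=(1-t)y_{i-1}+ty_i$ with $t\in[0,1]$. Then
\[
b_j=\ip{x_j}{y_j}-a_j\leq(1-t)b_{i-1}+tb_i=\ip{x_i}{y_j}-a_i,
\]
which forces $i\sim j$. The statement for $x_i$ is symmetric, and (R3) follows by continuity.

\begin{proposition}\label{LOCAL}
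Let $O\supseteq\Gamma_X$ and $O'\supseteq\Gamma_Y$ be open sets. There is $\varepsilon\in(0,1/2)$ with the following property. Let $\|A-I\|<\varepsilon$, let $\mu,\nu$ be compactly supported measures of the same finite mass, and let $\lambda$ solve \eqref{MKP}. Assume that
\begin{enumerate}
\item $|\mu-\mu_*|\leq\varepsilon\mu_*$ on $O\cup D$ and $|\nu-\nu_*|\leq\varepsilon\nu_*$ on $O'\cup D'$, as measures;
\item $\lambda(D\times D')\geq\mu_*(D)-\varepsilon$.
\end{enumerate}
Then \eqref{MKP} has a solution different from $\lambda$.
\end{proposition}

\begin{proof}
Suppose that there is a sequence of counterexamples with $\varepsilon\to0$. All limits below are taken along a subsequence of it. With the potentials of Lemma \ref{DUAL}, define the convex functions
\[
\phi_i=\phi\circ x_i^A-\alpha_i,\qquad\psi_j=\psi\circ y_j^A-\beta_j .
\]
They are eventually finite on each compact subset of $\B_r$, since $D\subseteq\Spt\mu$ and $D'\subseteq\Spt\nu$. By \eqref{NORMAL},
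\begin{equation}\label{ADJ}
\phi_i(\xi)+\psi_j(\eta)\geq\ip\xi\eta\qquad(i\sim j),
\end{equation}
with equality exactly when $(x_i^A(\xi),y_j^A(\eta))\in\mathcal S$. We call $x$ and $y$ \emph{partners} if $(x,y)\in\Spt\lambda$.

\emph{Step 1: convergence of the potentials.} The restrictions $\lambda|_{D\times D'}$ converge weakly to some $\lambda_*\in\Pi(\mu_*,\nu_*)$. Its support is cyclically monotone, so it is optimal. By (R2), for every $i$ and every $\xi\in\B_r$, the point $(\xi,\xi)$ is a limit of points of the graph of $\partial\phi_i$. By monotonicity, $\partial\phi_i$ converges to the identity locally uniformly in $\B_r$. The same holds for $\partial\psi_j$.

The numbers $\phi_i(0)+\psi_j(0)$, for $i\sim j$, are non-negative. They tend to zero if $\lambda_*(D_i\times D'_j)>0$. Since all discs have the same mass, this happens for all pairs $(i,i)$ or for all pairs $(i,i-1)$. These two families of numbers have the same sum, so both tend to zero. After adding a constant to $\phi$ and subtracting it from $\psi$, we conclude that
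\begin{equation}\label{QUAD}
\phi_i,\ \psi_j\longrightarrow\tfrac12|\cdot|^2\quad\text{locally uniformly in }\B_r .
\end{equation}

\emph{Step 2: location of the partners.} Fix $s\in(0,r/2)$ so that, for $|\xi|\leq s$, the segments in (R3) lie in $O'$ and $O$, respectively. We claim that eventually every partner $y$ of $x_i^A(\xi)$, with $|\xi|\leq s$, has the form
\begin{equation}\label{PARTNER}
y=y_j^A(\eta),\qquad i\sim j,\quad\eta\in\partial\phi_i(\xi),
\end{equation}
and that the symmetric statement holds for the partners of $y_j^A(\eta)$ with $|\eta|\leq s$.

Project $y$ along $A^{-1}n_i$ onto $Y_i$ and $Y_{i-1}$, and write
\[
y=y_i^A(\eta)+tA^{-1}n_i=y_{i-1}^A(\eta)+t'A^{-1}n_i .
\]
We have $Ay\in\partial\phi(x_i^A(\xi))$. Restricting this to $X_i$ gives $\eta\in\partial\phi_i(\xi)$, so $\eta-\xi\to0$ uniformly. Testing it at $x^A_{i\pm1}(\xi)$ and using \eqref{ALPHA} gives
\begin{align*}
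t\,\ip{x_{i+1}^A(\xi)-x_i^A(\xi)}{n_i}&\leq\phi_{i+1}(\xi)-\phi_i(\xi),\\
-t'\,\ip{x_i^A(\xi)-x_{i-1}^A(\xi)}{n_i}&\leq\phi_{i-1}(\xi)-\phi_i(\xi).
\end{align*}
By (R1), \eqref{ACUTE} and \eqref{QUAD}, we get $t\leq o(1)$ and $t'\geq-o(1)$. So $y$ is within $o(1)$ of the segment $[y^I_{i-1}(\xi),y^I_i(\xi)]$. Hence $y\in O'\cap\Spt\nu\subseteq D'$, and (R3) yields \eqref{PARTNER}. The symmetric statement has the same proof.

\emph{Step 3: the functions $\phi_i$ coincide near the origin.} On $\B_{2s}$, the densities of $\mu$ and $\nu$ in the coordinates $x_i^A$ and $y_j^A$ lie between $1/\Lambda$ and $\Lambda$, where $\Lambda\to1$. Put $\Phi=\max_i\phi_i$ and $\Psi=\max_j\psi_j$. We discard the null sets where any of the convex functions involved is not differentiable. We claim that, for Borel sets $U\subseteq\B_s$,
\begin{equation}\label{COUNT}
|\nabla\Phi(U)|\geq\Lambda^{-2}|U|,\qquad|\nabla\Psi(U)|\geq\Lambda^{-2}|U| ,
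\end{equation}
and that the first bound improves by the factor $N/(N-1)$ if there is no point of $U$ at which all the $\phi_i$ agree.

For $Q\subseteq\mathbb Z/N$, let $U_Q$ be the part of $U$ where $\phi_i=\Phi$ exactly for $i\in Q$. Take $\xi\in U_Q$ and $i\in Q$. By \eqref{PARTNER}, a partner of $x_i^A(\xi)$ has the form $y_j^A(\nabla\Phi(\xi))$ with $i\sim j$. Equality holds in \eqref{ADJ} for this pair. Applying \eqref{ADJ} to the other neighbour of $j$ shows that both $j$ and $j+1$ belong to $Q$. Comparing masses, we obtain
\[
\Lambda^{-1}\,\#Q\;|U_Q|\leq\Lambda\,\#\{j: j\in Q,\ j+1\in Q\}\;|\nabla\Phi(U_Q)| .
\]
The cardinality on the right is at most $\#Q$. It is at most $\#Q-1$ when $Q$ is a non-empty proper subset. By Lemma \ref{CONV}, the sets $\nabla\Phi(U_Q)$ overlap only in null sets. Summing over $Q$ proves the claim for $\Phi$, and the argument for $\Psi$ is the same.

Now let $\Theta(\xi)=\max_{|\eta|\leq s}(\ip\xi\eta-\Psi(\eta))$. By \eqref{ADJ}, we have $\Theta\leq\phi_i\leq\Phi$ for all $i$. Both $\Theta$ and $\Phi$ converge to $\frac12|\cdot|^2$ uniformly on $\B_s$. If $|\xi|\leq s/2$ and $\eta\in\partial\Theta(\xi)$, then eventually $|\eta|<s$ and $\xi\in\partial\Psi(\eta)$. So \eqref{COUNT} gives
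\begin{equation}\label{UPPER}
|\partial\Theta(U)|\leq\Lambda^2|U|\qquad\text{for open }U\subseteq\B_{s/2}.
\end{equation}

Suppose that all the $\phi_i$ agree at a point of differentiability $\xi\in\B_{s/2}$. They then have a common gradient $\eta\in\B_s$. For each $j$, the point $y_j^A(\eta)$ has a partner $x_i^A(\xi')$ with $i\sim j$, and hence
\[
\psi_j(\eta)=\ip{\xi'}\eta-\phi_i(\xi')\leq\ip\xi\eta-\Phi(\xi).
\]
It follows that $\Theta(\xi)=\Phi(\xi)$. The improved form of \eqref{COUNT} therefore gives
\begin{equation}\label{LOWER}
|\partial\Phi(U)|\geq\frac N{N-1}\Lambda^{-2}|U|\qquad\text{for open }U\subseteq\B_{s/2}\cap\{\Phi>\Theta\}.
\end{equation}

Fix $\kappa>0$ with $(1+\kappa)^{d-1}<N/(N-1)$. Suppose that $\Phi(\xi_0)>\Theta(\xi_0)$ for some $\xi_0\in\B_{s/4}$. Let $\ell$ be a supporting affine function of $\Theta$ at $\xi_0$, and put $\Theta_\kappa=\Theta+\kappa(\Theta-\ell)\geq\Theta$. On $\partial\B_{s/2}$ we have $\Theta-\ell\geq s^2/32-o(1)$, uniformly in $\xi_0$, so eventually $\Theta_\kappa>\Phi$ there. The set $U=\B_{s/2}\cap\{\Phi>\Theta_\kappa\}$ is thus open and non-empty, and $\Phi=\Theta_\kappa$ on $\partial U$. By \eqref{LOWER}, Lemma \ref{CONV} and \eqref{UPPER},
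\[
\frac N{N-1}\Lambda^{-2}|U|\leq|\partial\Phi(U)|\leq|\partial\Theta_\kappa(U)|\leq(1+\kappa)^{d-1}\Lambda^2|U| .
\]
This is impossible for $\Lambda$ close to $1$. Hence, eventually, $\phi_i=\Phi=\Theta$ on $\B_{s/4}$ for all $i$.

\emph{Step 4: a second optimal plan.} Let $\xi\in\B_{s/4}$ and $\eta\in\partial\Theta(\xi)$. Then $\psi_j(\eta)\leq\Psi(\eta)=\ip\xi\eta-\phi_i(\xi)$, so equality holds in \eqref{ADJ} for \emph{all} pairs $i\sim j$. In particular, $\xi\in\partial\psi_j(\eta)$ for every $j$.

Let $\lambda_0$ be the part of $\lambda$ issuing from $\bigcup_ix_i^A(\B_{s/4})$. By Step 2 and the preceding remark, its second marginal is the restriction of $\nu$ to $\bigcup_jy_j^A(\partial\Theta(\B_{s/4}))$. Moreover, the coordinates $\xi$ and $\eta$ determine each other $\lambda_0$-almost everywhere.

Given $(\xi,\eta)$, let $w(i,j)$, $i\sim j$, be the conditional law of the pair of layers under $\lambda_0$. Its marginals are proportional to the densities of $\mu$ at the points $x_i^A(\xi)$ and of $\nu$ at the points $y_j^A(\eta)$, computed in these coordinates. Thus, uniformly,
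\[
w(i,i)+w(i,i-1)=\frac1N+o(1),\qquad w(j,j)+w(j+1,j)=\frac1N+o(1).
\]
It follows that all the $w(i,i)$, or all the $w(i,i-1)$, are at least $1/(3N)$. Subtract $1/(3N)$ from each member of the first family having this property, and add it to each member of the other family. This changes $\lambda_0$, preserves its marginals, and keeps it on $\mathcal S$. We have produced a second optimal plan, which is a contradiction.
\end{proof}

Copies of the cycle placed at different scales now give the main result.

\begin{theorem}\label{THNEG}
Let $d\geq3$, let $\mathcal K\subseteq GL(d)$ be compact, and let $\mathrm n_1,\mathrm n_2,\mathrm n_3\in\R^d$ be linearly independent. There are compactly supported probability measures $\mu$ and $\nu$, each absolutely continuous with respect to $\mathcal H^{d-1}$ on finitely many hyperplanes, such that
\begin{itemize}
\item every layer of $\mu$ is normal to $\mathrm n_1$, $\mathrm n_2$ or $\mathrm n_3$;
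\item for every $A\in\mathcal K$, problem \eqref{MKP} has more than one solution.
\end{itemize}
\end{theorem}

\begin{proof}
A linear change of the variable $x$ replaces $\mathcal K$ by another compact set. We may therefore assume that $\mathrm n_l=e_l$. Fix bounded open sets $O,O'$ as in Proposition \ref{LOCAL}, together with the corresponding $\varepsilon$. Choose $A_1,\ldots,A_K\in\mathcal K$ such that every $A\in\mathcal K$ satisfies $\|AA_k^{-1}-I\|<\varepsilon$ for some $k$. For large $L$ and small $\delta>0$, set
\[
S_k(x)=x+L^ke_1,\quad S_k'(y)=A_k^{-1}(y+L^ke_1),\quad
\mu_k=\delta^kS_k\#\mu_*,\quad\nu_k=\delta^kS_k'\#\nu_* .
\]
Write $D^k=S_k(D)$ and $D'^k=S_k'(D')$. For large $L$ the sets $S_k(O\cup D)$ are disjoint, and so are the sets $S_k'(O'\cup D')$.

We prove non-uniqueness for all compactly supported $\mu,\nu$ of equal mass such that
\begin{equation}\label{ROBUST}
\begin{aligned}
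&|\mu-\mu_k|\leq\delta\mu_k\ \text{ on }S_k(O\cup D)\ \text{ for all }k,&&\mu\big(\R^d\setminus{\textstyle\bigcup_k}D^k\big)\leq\delta^{K+1},\\
&|\nu-\nu_k|\leq\delta\nu_k\ \text{ on }S'_k(O'\cup D')\ \text{ for all }k,&&\nu\big(\R^d\setminus{\textstyle\bigcup_k}D'^k\big)\leq\delta^{K+1}.
\end{aligned}
\end{equation}
The theorem then follows by normalizing $\sum\mu_k$ and $\sum\nu_k$.

Let $A\in\mathcal K$, choose $k$ as above, and let $\lambda$ be optimal. Suppose that $\Spt\lambda$ contains pairs $(x,y)\in D^k\times D'^l$ and $(\tilde x,\tilde y)\in D^{l'}\times D'^k$ with $l,l'<k$. Then, for large $L$,
\[
\ip{x-\tilde x}{A(y-\tilde y)}=-L^{2k}\ip{e_1}{AA_k^{-1}e_1}+O(L^{2k-1})<0,
\]
which contradicts monotonicity. So either $D^k$ sends no mass to the earlier copies, or $D'^k$ receives none from them. The later copies and the complement of the discs have total mass $O(\delta^{k+1})$. In both cases,
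\[
\lambda(D^k\times D'^k)\geq\delta^k\big(\mu_*(D)-O(\delta)\big).
\]
Pull the measures back by $S_k$ and $S_k'$, and divide them by $\delta^k$. Up to functions of one variable, the pairing becomes $\ip x{AA_k^{-1}y}$. For small $\delta$, independent of $A$, Proposition \ref{LOCAL} applies and gives a second solution.
\end{proof}

Combining Remark \ref{REMPOS} with the case $\mathcal K=SO(d)$, we obtain the following classification.

\begin{corollary}\label{DICH}
Let $d\geq3$ and $\mathcal N\subseteq\R^d\setminus\{0\}$. For probability measures with finite second moments, the following are equivalent.
\begin{enumerate}
\item $\dim\spn\mathcal N\leq2$.
\item For every $\mathcal N$-layered $\mu$ and every $\nu$, problem \eqref{ROT} has a unique solution for almost every $R$.
\item For every $\mathcal N$-layered $\mu$ and every $\nu$, problem \eqref{ROT} has a unique solution for at least one $R$.
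\end{enumerate}
\end{corollary}

\begin{remark}
The source in Theorem \ref{THNEG} is absolutely continuous along a subspace of codimension three. The codimension in Theorem \ref{THPOS} is therefore optimal. Also, for almost every $R$, no layer of this source is perpendicular to a layer of $R\#\nu$. So condition \eqref{PERP}, even when imposed on all pairs of layers, does not give uniqueness for multi-layer sources.
\end{remark}

\section{Applications}\label{SAPP}

We return to the shape recognition problem of \cite{GM}, where the marginals are carried by the boundaries of two domains. Proposition \ref{LOCAL} allows a small amount of arbitrary mass away from the discs and the two polygons. This is enough to close up the layers.

\begin{theorem}\label{THSPH}
Let $d\geq3$ and let $\mathcal K\subseteq GL(d)$ be compact; for instance, $\mathcal K=O(d)$. There are smooth compact domains $X,Y\subseteq\R^d$, each diffeomorphic to a closed ball, and smooth positive probability densities $f$ on $\partial X$ and $g$ on $\partial Y$, with the following property. For every $A\in\mathcal K$, the problem
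\[
\inf\left\{\int_{\partial X\times\partial Y}|x-Ay|^2\,d\lambda\ :\ \lambda\in\Pi\big(f\,\mathcal H^{d-1}|_{\partial X},\ g\,\mathcal H^{d-1}|_{\partial Y}\big)\right\}
\]
has more than one solution. The same holds for all probability densities that are sufficiently close to $f$ and $g$ in the uniform norm.
\end{theorem}

\begin{proof}
Recall that $N$ is even and that $\Gamma_X$ is simple. For each odd $i$, take the part of a thin solid cylinder around the line through $x_i$ and $x_{i+1}$ that lies between $X_i$ and $X_{i+1}$, and round off its two edges. These bodies are disjoint smooth balls. By \eqref{ACUTE}, the polygon $\Gamma_X$ crosses $X_i$ at $x_i$. So it meets the boundaries of the bodies only at its vertices.

Since $d\geq3$, the bodies can be joined by thin tubes avoiding $\Gamma_X$ to form a single smooth ball. Enclose this ball and $\Gamma_X$ in a large open Euclidean ball $Z$. Extend it by a thin finger that avoids $\Gamma_X$ and ends just outside $Z$, and call the result $X^0$. Construct $Y^0$ and $Z'$ from $\Gamma_Y$ in the same way.

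In Section \ref{SNEG}, take $r$ so small that $D\subseteq\partial X^0$ and $D'\subseteq\partial Y^0$. Then choose $O\subseteq Z$ and $O'\subseteq Z'$ so thin that $O\cap\partial X^0\subseteq D$ and $O'\cap\partial Y^0\subseteq D'$. Carry out the proof of Theorem \ref{THNEG} with these sets. For large $L$, the copies $S_k(X^0)$ are far apart. Join them in a chain by thin tubes attached to the fingers and avoiding the sets $S_k(Z)$. This gives a smooth ball $X$. The copies $S_k'(Y^0)$ give $Y$ in the same way.

Each $\mu_k$ has constant density on each of its discs. Extend these constants to a smooth positive function on $\partial X$ with integral $\delta^{K+1}/2$ outside the discs, and do the same on $\partial Y$. The resulting measures have equal mass and satisfy \eqref{ROBUST}. So do the measures given by any uniformly close densities of the same mass. Normalization completes the proof.
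\end{proof}

\begin{remark}
With $\mathcal K=O(d)$, no rigid motion or rescaling of $Y$ makes the optimal matching unique. This includes the alignment that minimizes the Wasserstein distance. The boundaries constructed here contain flat discs, and the densities are not constant. We do not know whether general position gives uniqueness for real-analytic boundaries, or for normalized surface measures.
\end{remark}

\section{Appendix}\label{SAPX}

This section contains the two lemmas used in the proofs of Theorems \ref{THPOS} and \ref{THCYC}.

\subsection{An inequality on two-dimensional slices}

The next lemma rests on Green's formula and on the fact that the curl of $JT$ has a sign when $T$ is the gradient of a convex function. A similar sign underlies Duff's theory of rotated vector fields \cite{D}. The potential in Step 1 is defined by an infimum over paths, as in Rockafellar's construction for cyclically monotone sets; see \cite[Chapter 2]{V1}.

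\begin{lemma}\label{PLANE}
Let $\mu,\nu$ be probability measures on $\R^2$ with finite second moments, and put $k(t)=H(I+tJ)$. Let $0<t\leq1$, and let $g\in C_c^\infty(\R^2\times\R^2)$ satisfy $\|D^2_{xy}g\|\leq1$ in the operator norm. Then, for all $\lambda^1,\lambda^2\in\Pi(\mu,\nu)$,
\[
\left|\int g\,d(\lambda^1-\lambda^2)\right|\leq\frac{12}t\left(k(t)+k(-t)-\int\ip xy\,d(\lambda^1+\lambda^2)\right).
\]
\end{lemma}

\begin{proof}
Fix $\varepsilon>0$. There are smooth, uniformly convex functions $\phi_\pm,\psi_\pm$ of quadratic growth such that
\[
s_\pm(x,y):=\phi_\pm(x)+\psi_\pm(y)-\ip x{y\pm tJy}\geq0,\qquad
\int\phi_\pm\,d\mu+\int\psi_\pm\,d\nu\leq k(\pm t)+\varepsilon .
\]
To obtain them, take an optimal conjugate pair $(\phi,\phi^*)$ for $\mu$ and $(I\pm tJ)\#\nu$. For small $a>0$, let
\[
f(x)=\inf_z\Big(\phi(z)+\frac{|x-z|^2}{2a}\Big)+\frac a2|x|^2 .
\]
Then $f\leq\phi+\frac a2|\cdot|^2$ and $f^*\leq\phi^*+\frac a2|\cdot|^2$. Both $f$ and $f^*$ are uniformly convex and have Lipschitz gradients. Convolving them with a narrow even mollifier increases them by a uniformly small amount. It remains to compose the second function with $I\pm tJ$.

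Put $s=\frac12(s_++s_-)$, $\Psi=\frac12(\psi_++\psi_-)$ and $T=\nabla\Psi^*$. The map $T$ is smooth, $DT$ is symmetric and positive definite, and $T(x)$ minimizes $s(x,\cdot)$. Define the vector fields
\[
G(x)=(\nabla_xg)(x,T(x)),\qquad\beta=\frac{\nabla\phi_+-\nabla\phi_-}{2t}-JT .
\]
We have $\operatorname{curl}\beta=-\operatorname{div}T$. If $DT$ has eigenvalues $\sigma_l$ and orthonormal eigenvectors $v_l$, then $\operatorname{curl}G=\sum_l\sigma_l\ip{D^2_{xy}g\,v_l}{Jv_l}$. Hence $|\operatorname{curl}G|\leq\operatorname{div}T$.

\emph{Step 1: an approximate potential for $G$.} On a simple closed polygon, Green's formula gives
\[
\Big|\oint\ip G{dx}\Big|\leq\Big|\oint\ip\beta{dx}\Big|\leq\oint|\ip\beta{dx}| .
\]
Every closed polygonal path splits into simple closed polygons and segments traversed in both directions. So the functional $\int\ip G{dx}+\int|\ip\beta{dx}|$ is non-negative on closed polygonal paths. Let $u(x)$ be its infimum over polygonal paths from $0$ to $x$. Then $u$ is finite, and on every segment
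\begin{equation}\label{UPOT}
\Big|u(x_1)-u(x_0)-\int_{[x_0,x_1]}\ip G{dx}\Big|\leq\int_{[x_0,x_1]}|\ip\beta{dx}| .
\end{equation}

\emph{Step 2: estimates along a segment.} Fix $x_0,x_1,y$. Put $\xi=x_1-x_0$, $x_\tau=x_0+\tau\xi$ and $S=s(x_0,y)+s(x_1,y)$, and define
\[
p(\tau)=\ip\xi{T(x_\tau)-y},\qquad q(\tau)=\ip\xi{J(T(x_\tau)-y)} .
\]
The total variation of a non-negative convex function on $[0,1]$ is at most the sum of its end values. The function $p$ is the derivative of the convex function
\[
\Psi^*(x_\tau)+\Psi(y)-\ip{x_\tau}y=s(x_\tau,y)-s(x_\tau,T(x_\tau)),
\]
which lies between $0$ and $s(x_\tau,y)$. Therefore $\int_0^1|p|\leq S$.

From $0\leq s_\pm\leq2s$ we get, for any two pairs $(x,z)$ and $(\tilde x,\tilde z)$,
\[
t\,|\ip{x-\tilde x}{J(z-\tilde z)}|\leq\ip{x-\tilde x}{z-\tilde z}+2s(x,z)+2s(\tilde x,\tilde z).
\]
Apply this to $(x_\tau,T(x_\tau))$ and $(x_j,y)$, where $j\in\{0,1\}$ satisfies $|\tau-j|\geq1/2$. This gives $t|q|\leq|p|+4s(x_\tau,y)+4s(x_j,y)$. By the convexity of $s(\cdot,y)$, we obtain $\int_0^1|q|\leq5S/t$. Next,
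\[
\ip{\beta(x_\tau)}\xi=\frac1{2t}\frac d{d\tau}(s_+-s_-)(x_\tau,y)-q,\qquad
|\ip{\nabla_xg(x_\tau,y)-G(x_\tau)}\xi|\leq|p|+|q| .
\]
The integrals over $[0,1]$ of the absolute values of both left-hand sides are thus at most $6S/t$. Together with \eqref{UPOT}, this gives
\begin{equation}\label{POINT}
|g(x_1,y)-g(x_0,y)-u(x_1)+u(x_0)|\leq\frac{12}t\big(s(x_0,y)+s(x_1,y)\big).
\end{equation}

\emph{Step 3: integration.} The function $u$ is continuous by \eqref{UPOT} and has at most quadratic growth by \eqref{POINT}. Glue $\lambda^1$ and $\lambda^2$ along their common marginal $\nu$, and integrate \eqref{POINT}. The terms containing $u$ cancel. Moreover,
\[
\int s\,d(\lambda^1+\lambda^2)\leq k(t)+k(-t)+2\varepsilon-\int\ip xy\,d(\lambda^1+\lambda^2).
\]
Letting $\varepsilon\to0$ proves the lemma.
\end{proof}

\subsection{Simple polygons with vanishing areas}

We keep the notation of Section \ref{SCYC}. A \emph{closed walk} in a subtree $T$ is a finite sequence of vertices that starts and ends at $o$, in which consecutive terms are adjacent or equal. Let $(\mathbf e_v)$ be the standard basis of $\R^T$. The sides of a polygon are its maximal straight pieces.

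The proof below uses two devices familiar from control theory: a palindromic path encloses no area, and a sufficiently rich path is a regular point of the endpoint map.

\begin{lemma}\label{POLY}
Let $T\ni o$ be a finite subtree of $\mathbb T$, and let $c\in(0,\infty)^T$ satisfy $\sum c_vu_v=0$. There are a closed walk $(v_j)$ in $T$ and numbers $\ell_j>0$ such that
\begin{equation}\label{SIG}
\sum_j\ell_j\mathbf e_{v_j}\in(0,\infty)\,c,\qquad\sum_{i<j}\ell_i\ell_j\,\mathbf e_{v_i}\wedge\mathbf e_{v_j}=0,
\end{equation}
and such that the vectors $\ell_ju_{v_j}$ form a simple closed polygon whose number of sides is divisible by four.
\end{lemma}

\begin{proof}
Call a closed walk with positive lengths a \emph{word}. Let $\Xi(\ell)\in\R^T\times\Lambda^2\R^T$ be the pair of sums in \eqref{SIG}.

Take a closed walk that visits every vertex of $T$. Run through it three times, and then through the resulting sequence in reverse order. Choose symmetric lengths with $\sum\ell_j\mathbf e_{v_j}=c$. This gives a palindromic word $P_0$, for which $\Xi=(c,0)$. For $w\in T$, define another palindromic word $P_w$ as follows. Add a small $\epsilon>0$ to one occurrence of $w$ in the first run, subtract $\epsilon$ from one occurrence in the third run, and make the symmetric changes in the second half. Again $\Xi=(c,0)$. Since $c\wedge c=0$, every concatenation of these words satisfies \eqref{SIG}.

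Let $C$ be the word $P_0$ followed by all the words $P_0P_w$, $w\in T$. Consider the word made of six copies of $C$. We claim that the differential of $\Xi$ with respect to the lengths in any one copy is onto.

Its first component is clearly onto. Suppose that $i<j$ and $v_i=v_j=v$. Then
\[
\frac{\partial\Xi}{\partial\ell_j}-\frac{\partial\Xi}{\partial\ell_i}
=\Big(0,\ 2\sum_{i\leq k<j}\ell_k\mathbf e_{v_k}\wedge\mathbf e_v\Big).
\]
Choose corresponding occurrences of $v$ in the second runs of two consecutive words. For $P_0P_0$ the last sum is $c\wedge\mathbf e_v$, and for $P_0P_w$ it is $(c+\epsilon\mathbf e_w)\wedge\mathbf e_v$. The range thus contains every $(0,\mathbf e_w\wedge\mathbf e_v)$, which proves the claim.

Let $\mathcal M$ be a neighbourhood of the present lengths in their level set of $\Xi$, small enough that the lengths are positive and the claim still holds. Each point of $\mathcal M$ satisfies \eqref{SIG} and defines a closed polygon. A closed walk in a tree changes vertex an even number of times, so the number of sides is divisible by twelve. Consecutive sides meet only at their common vertex.

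Fix two non-consecutive sides, with directions $u$ and $u'$. The subset of $\mathcal M$ where they meet is closed. It suffices to show that its interior is empty. Each side involves at most two copies of $C$. So one of the two arcs between these sides contains a whole copy. Let $\alpha$ be the other arc. If the sides meet, the total displacement along $\alpha$ lies in $\spn(u,u')$.

\begin{enumerate}
\item[Case 1:] Some side of $\alpha$ has a direction outside $\spn(u,u')$. Change its length slightly. By the implicit function theorem, we can restore the value of $\Xi$ using the copy of $C$ in the other arc. The displacement along $\alpha$ leaves $\spn(u,u')$, and the two sides become disjoint.

\item[Case 2:] The two sides and all sides of $\alpha$ have their directions in one plane. This plane is spanned by an axis $n$ and a diagonal, so it contains no axis other than $\pm n$. Two axes adjacent to the same diagonal cannot be opposite. Hence all the axis directions that occur are equal, say to $n$. Then $\ip nx$ increases strictly along the path formed by the two sides and $\alpha$, and the two sides cannot meet.
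\end{enumerate}

There are finitely many pairs of sides, so some point of $\mathcal M$ gives a simple polygon.
\end{proof}

\end{document}
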